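\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\uw}{\underline{w}}
\newcommand{\ux}{\underline{x}}
\newcommand{\ox}{\overline{x}}

\title{A Maxwell Rule for the Winner of Random Parity Games\\ with Balanced Priorities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which player wins a large sparse random parity game. The graph is drawn from a reversible block model with arbitrary degree and ownership laws. The priorities are independent and balanced: above any level, odd and even priorities have asymptotically the same probability. We prove that the density of the winning region asymptotically maximizes an explicit potential, which does not depend on the law of the priorities. The same potential governs mean-payoff games with symmetric atomless weights. When the players move alternately and the out-degrees $D\ge2$ have log-concave laws, this gives a first order phase transition. With high probability one player wins from every node, and if the players have different values of $\EE[1/(1+D)]$, the winner is the one with the smaller value. With $n$ nodes per player, bounded mean degrees and $c$ equally likely priorities, a difference of order $1/c+\sqrt{\ln n/n}$ suffices, and the exponent of $n$ is optimal.
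\end{abstract}

\section{Introduction and Contribution}

\subsection{Parity Games and Mean-Payoff Games}

Two players, $+$ (``odd'') and $-$ (``even''), push a token along the edges of a finite directed graph $(\V,\E)$ in which every node has a successor. The owner $a(v)\in\{+,-\}$ of the current node $v$ chooses the next edge. In a \emph{parity game} each node carries a priority $p(v)\in\mathbb N$, and $+$ wins if the largest priority seen infinitely often is odd. In a \emph{mean-payoff game} each node carries a weight $w(v)\in\mathbb R$, and $+$ wins if the lower limit of the average weight is positive. Otherwise $-$ wins.

From each node one of the players can force a win. We write $W$ for the set of nodes from which $+$ can do so. A parity game has the same set $W$ as the mean-payoff game with weights
\begin{equation}\label{eq:encode}
w(v)=(-1)^{p(v)+1}(|\V|+1)^{p(v)},
\end{equation}
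see \cite{Jur}. We use this encoding to treat both games at once.

\subsection{Worst Case Complexity}

Parity games can be solved in quasi-polynomial time \cite{Calude}, and polynomial algorithms for both games were announced in 2026. Comin \cite{Comin} gives an account of them and derives the bound $O(|\E|+|\V|^{41})$ for parity games. These algorithms do not tell us what the solution of a typical instance looks like, or where it changes abruptly as the parameters vary.

\subsection{Random Owners vs Alternating Moves}

Combes and Touati \cite{CT} began the search for such phase transitions. In their model every node has $d$ random successors, a random priority, and an owner chosen by a fair coin. Their algorithm {\tt SWCP} finds the cycles that a player can win without ever giving up the token, and propagates these wins backwards. They analyze it for large $d$ by a branching process argument. They leave the biased case open and single out $d=2$ as a hard case.

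If the players move alternately, no such cycle exists. The difficulty is not specific to {\tt SWCP}. When all degrees are bounded and at least $2$, the branching process recursion for the probability of winning has two attracting solutions, ``$+$ wins everywhere'' and ``$-$ wins everywhere''. Both persist however much the degrees favor one player, so the recursion cannot identify the winner. We find the principle that selects among its solutions.

\subsection{Our Contribution}

(i) For reversible block models with balanced priorities or weights, the density of $W$ asymptotically maximizes an explicit potential (Theorem~\ref{th:main}).

(ii) For balanced alternating games with log-concave out-degrees $D_+,D_-\ge2$, a single player wins from every node with high probability. The winner changes exactly at
\[
\EE\frac1{1+D_+}=\EE\frac1{1+D_-}
\]
(Theorem~\ref{th:alt}). In particular the player with the larger mean degree can lose everywhere.

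(iii) For these games, with $n$ nodes per player, bounded mean degrees and priorities uniform on $\{1,\dots,c\}$, the transition has width $O(1/c+\sqrt{\ln n/n})$ (Theorem~\ref{th:window}).

(iv) For balanced priorities, we compute the limiting density of $W$ in the model of \cite{CT} with biased owners. We also show that their case $d=2$ lies exactly on the boundary between a phase where the players share the graph and a phase where one of them takes almost all of it.

\section{Related Work}

\subsection{Random Instances of Games on Graphs}

The closest work is \cite{CT}, which identifies the winner, namely the owner of the starting node, when the degree tends to infinity. Mean-payoff games with random weights have mostly been studied for their running time, on average \cite{ABG} and in the smoothed sense \cite{LS,LS2,ACL}. Mathieu and Wilson \cite{MW} study the value of the one-player problem on the complete graph. On a given graph with random owners, computing the probability of winning is \#P-complete \cite{Bahmani}. We know of no earlier result that locates the threshold for the winner of sparse random alternating parity or mean-payoff games.

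\subsection{Games on Random Trees}

The recursion for the probability of winning, and its fixed points, are studied on Galton--Watson trees in \cite{HM,MS}. Games with additive random weights on regular trees are treated in \cite{DK,Attia}. With finitely many priorities, the probability of winning on a random tree is a nested fixed point \cite{MM}. These results do not transfer directly to finite graphs, where the outcome is decided on cycles.

\subsection{Phase Transition Phenomena}

Maxwell's equal area rule gives the direction in which a bistable front travels \cite{FM}. It also gives the threshold of spatially coupled recursions in coding theory \cite{KRU,YJNP}. Our potential has the form used there, and Lemma~\ref{lem:area} adapts the area argument of those works. The counting in Lemma~\ref{lem:count} is in the spirit of first moment computations for random Boolean networks \cite{ST} and of entropy inequalities for random regular graphs \cite{BS}. The new step is to show that the solution of a random game produces an approximate front, uniformly over the values of the weights. This uniformity is what allows the weights \eqref{eq:encode}.

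\section{Main Result}

\subsection{Assumptions and Notation}

Vectors are compared coordinatewise, $\wedge$ and $\vee$ denote coordinatewise minimum and maximum, and $\one$ is the all-ones vector.

\begin{assumption}\label{ass:block}
We are given a finite set $I$ of classes, a stochastic matrix $B$ on $I$, and a positive probability vector $\alpha$ with $\alpha_iB_{ij}=\alpha_jB_{ji}$. The set $\V$ is the disjoint union of sets $\V_i$, $i\in I$, of $n$ nodes each. Independently of the others, each node of $\V_i$ draws:
\begin{itemize}
\item an owner and an out-degree, distributed as a pair $(a_i,D_i)$ with $1\le D_i<\infty$;
\item an independent weight, distributed as a real random variable $w_i$;
\item that many independent successors, each obtained by choosing a class $j$ with probability $B_{ij}$ and then a uniform node of $\V_j$.
\end{itemize}
The laws of the weights may depend on $n$.
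\end{assumption}

The model of \cite{CT} has a single class and constant degree, and is conditioned to have no repeated edges (and, if desired, no loops). This event has probability bounded away from zero, so Theorem~\ref{th:main} applies to that model as well.

\begin{definition}
The \emph{imbalance} is the least $\delta\ge0$ such that, whenever $B_{ij}>0$ and $r\in\mathbb R$,
\[
\PP(w_i>r)+\PP(w_j>-r)\ge1-\delta
\quad\text{and}\quad
\PP(w_i<r)+\PP(w_j<-r)\ge1-\delta .
\]
The model is \emph{balanced} if $\delta\to0$ as $n\to\infty$.
\end{definition}

A common symmetric atomless law of the weights has $\delta=0$. For a parity game with a common law of the priorities, \eqref{eq:encode} gives
\[
\delta=\max_t\big|\PP(p\ge t,\ p\text{ odd})-\PP(p\ge t,\ p\text{ even})\big| .
\]
Thus uniform priorities on $\{1,\dots,c\}$ have $\delta=1/c$. Balance is a stronger condition than $\PP(p\text{ odd})=1/2$, which is the one assumed in \cite{CT}.

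The density of $S\subseteq\V$ is the vector $z(S)=(|S\cap\V_i|/n)_{i\in I}$. For a function $\pi$ on $\V$, let $g_v(\pi)$ be the maximum of $\pi$ over the successors of $v$ if $a(v)=+$, and the minimum if $a(v)=-$. Put
\[
f_i(y)=\EE\big[(1-(1-y)^{D_i})1_{a_i=+}+y^{D_i}1_{a_i=-}\big],
\qquad
\Phi_i(x)=f_i\big((Bx)_i\big).
\]
Each $f_i$ is a continuous increasing bijection of $[0,1]$. For a fixed set $S$ and a node $v\in\V_i$,
\begin{equation}\label{eq:onestep}
\PP\big(g_v(1_S)=1\big)=\Phi_i(z(S)).
\end{equation}
With $\langle u,u'\rangle=\sum_i\alpha_iu_iu'_i$, define the \emph{potential}
\[
U(u)=\frac12\langle u,Bu\rangle-\sum_i\alpha_i\int_0^{u_i}f_i^{-1}(r)\,dr,
\qquad u\in[0,1]^I .
\]
We have $\partial_iU(u)=\alpha_i\big((Bu)_i-f_i^{-1}(u_i)\big)$. Hence $U$ is $1$-Lipschitz for $\|\cdot\|_\infty$, and its maximizers are fixed points of $\Phi$.

\subsection{Main Theorem}

\begin{theorem}\label{th:main}
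Under Assumption~\ref{ass:block}, for every $\varepsilon>0$ there are $\kappa>0$ and $n_0$, independent of the laws of the weights, with the following property. For $n\ge n_0$, with probability at least $1-e^{-\kappa n}$, the density $z=z(W)$ satisfies:
\begin{enumerate}
\item[(i)] $\|z-\Phi(z)\|_\infty\le\varepsilon$;
\item[(ii)] $U(u)\le U(z)+\delta/2+\varepsilon$ for all $u\in[0,1]^I$ such that $u\ge z$ or $u\le z$;
\item[(iii)] $\max U\le U(z)+\delta+2\varepsilon$.
\end{enumerate}
In particular, if the model is balanced, the distance from $z$ to the set of maximizers of $U$ tends to $0$ in probability.
\end{theorem}

The potential does not involve the weights. So when its maximizer is unique, all balanced parity and mean-payoff games on the random graph have the same limiting density. With a single class, two fixed points $x<x'$ satisfy $U(x')-U(x)=\int_x^{x'}(f(y)-y)\,dy$. Choosing between them by the sign of this area is Maxwell's rule.

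\subsection{Alternating Games}

\begin{assumption}\label{ass:alt}
Assumption~\ref{ass:block} holds with $I=\{+,-\}$ and $B_{+-}=B_{-+}=1$, and player $s$ owns all of $\V_s$. Each $D_s$ has a log-concave law on $\{2,3,\dots\}$: its support is an interval of integers and its probabilities satisfy $q_k^2\ge q_{k-1}q_{k+1}$.
\end{assumption}

This covers constant degrees, degrees uniform on an interval, and shifted binomial or Poisson degrees. Define
\[
\Delta=\EE\frac1{1+D_-}-\EE\frac1{1+D_+}.
\]

\begin{theorem}\label{th:alt}
Consider a parity or mean-payoff game under Assumption~\ref{ass:alt}, with fixed degree laws.
\begin{enumerate}
\item[(a)] If $\limsup_n\delta<|\Delta|$, then with probability $1-O(1/n)$ player $\operatorname{sign}\Delta$ wins from every node.
\item[(b)] If $\Delta=0$ and the model is balanced, then with probability $1-O(1/n)$ one of the two players wins from every node.
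\end{enumerate}
\end{theorem}

For parity games a different argument gives the width of the transition. Here $c$ and the degree laws may depend on $n$.

\begin{theorem}\label{th:window}
For every $K$ there is a constant $C$ with the following property. Let Assumption~\ref{ass:alt} hold with $n\ge2$, $\EE D_\pm\le K$, and priorities uniform on $\{1,\dots,c\}$. If
\[
|\Delta|\ge C\Big(\frac1c+\sqrt{\frac{\ln n}{n}}\Big),
\]
then with probability at least $1-C/n$ player $\operatorname{sign}\Delta$ wins from every node.
\end{theorem}

The exponent of $n$ is optimal. Let $c/n\to\infty$, and let both degrees take values in $\{2,3\}$, with $\PP(D_-=3)=1/2$ and $\PP(D_+=3)=1/2+12\Delta$. If $0<\Delta=o(n^{-1/2})$, the law of the game is within $o(1)$ in total variation of the law with $\Delta=0$. The latter changes by $O(n/c)$ when we exchange the players and add $1$ to every priority. So $+$ wins from every node with probability at most $1/2+o(1)$.

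\subsection{Additional Results}

Away from the threshold, the winner can be read off the degrees, and a bounded number of priorities is enough to find a winning strategy.

\begin{proposition}\label{prop:algo}
Let Assumption~\ref{ass:alt} hold with fixed degree laws, $\Delta\ne0$, and priorities uniform on $\{1,\dots,c\}$, where $c=c(n)>1/|\Delta|$. With probability tending to $1$, the winner of all nodes is the player $s$ with the smaller sum $\sum_{v\in\V_s}1/(1+\operatorname{outdeg}v)$, and a winning strategy can be computed in time $|\V||\E|(\ln n)^{O(1)}$. The exponent depends on $\Delta$.
\end{proposition}

The next result covers biased ownership in the model of \cite{CT}.

\begin{proposition}\label{prop:bias}
Take a single class, constant degree $d\ge2$ and $\PP(a=+)=q$, with $(d,q)\ne(2,1/2)$. There is $\delta_0(d,q)>0$ such that, if $\delta\le\delta_0$, then $|W|/|\V|$ converges in probability. The limit is $0$ if $q\le1/d$ and $1$ if $q\ge1-1/d$. Otherwise it is the unique root in $(0,1)$ of
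\[
q\big(1-(1-x)^d\big)+(1-q)x^d=x .
\]
\end{proposition}

\subsection{The $d=2$ Regime and a Conjecture}

Give each player one class, give every node two successors, and let each successor have the same owner as its parent with probability $\theta$. The value $\theta=0$ is the alternating model. The value $\theta=1/2$ is the case $d=2$ of \cite{CT}, with each player owning exactly half of the nodes.

\begin{proposition}\label{prop:d2}
Suppose that this model is balanced. If $\theta>1/2$, then $|W|/|\V|\to1/2$ in probability. If $\theta<1/2$, then $\min(|W|,|\V\setminus W|)/|\V|\to0$ in probability.
\end{proposition}

Our results do not say which player wins inside the critical window. This includes alternating games with $D_+=D_-=d$. We conjecture that, for bounded convergent degree laws as in Assumption~\ref{ass:alt}, uniform priorities with $c/\sqrt n\to\infty$, and $\Delta\sqrt n\to\lambda$, the probability that $+$ wins converges to a centered Gaussian distribution function of $\lambda$.

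\section{Analysis}

Subsection~\ref{sub:prelim} encodes $W$ by a solution of a dynamic programming equation. Subsection~\ref{sub:count} shows that the distribution of every such solution nearly satisfies a mean-field equation. Subsection~\ref{sub:area} turns that equation into an inequality for $U$. Theorem~\ref{th:main} is proved in Subsection~\ref{sub:together} and Theorem~\ref{th:alt} in Subsection~\ref{sub:alt}. The remaining proofs are in the appendix.

\subsection{Preliminary Results}\label{sub:prelim}

Call $S\subseteq\V$ \emph{stable} if $1_S(v)=g_v(1_S)$ for all $v$. We use memoryless determinacy \cite{EM} in the following form.

\begin{fact}\label{fact:det}
The set $W$ is stable. Player $+$ has a memoryless strategy that keeps the token in $W$ and allows only cycles of positive weight there. Player $-$ has a memoryless strategy that keeps the token in $\V\setminus W$ and allows only cycles of nonpositive weight there.
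\end{fact}

The next lemma is a variant of the energy progress measures of \cite{Brim}.

\begin{lemma}\label{lem:pm}
Let $S$ be stable. Suppose that $-$ has a memoryless strategy that keeps the token in $\V\setminus S$ and allows only cycles of nonpositive weight there. For all real weights $\uw\le w$ there is $\pi:\V\to[0,\infty]$ with $S=\{\pi=\infty\}$ and
\begin{equation}\label{eq:dp}
\pi(v)=\max\{0,\ \uw(v)+g_v(\pi)\}\qquad\text{for all }v\in\V.
\end{equation}
\end{lemma}

\begin{proof}
The right side of \eqref{eq:dp} defines a monotone continuous map $T$ of $[0,\infty]^\V$. Let $\pi_0$ and $\pi_1$ equal $\infty$ on $S$. For $v\notin S$ let $\pi_0(v)=0$, and let $\pi_1(v)$ be the supremum of $w(v_0)+\dots+w(v_{k-1})$ over all $k\ge0$ and all paths $v=v_0,\dots,v_k$ that follow the strategy. This supremum is finite because no cycle has positive weight. Stability gives $T\pi_0\ge\pi_0$, and the definition of $\pi_1$ gives $T\pi_1\le\pi_1$. The iterates of $\pi_0$ therefore increase to a fixed point between $\pi_0$ and $\pi_1$.
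\end{proof}

\subsection{Counting the Solutions of Dynamic Programming}\label{sub:count}

A solution of \eqref{eq:dp} depends on the whole graph, so \eqref{eq:onestep} cannot be applied to its level sets. We use a union bound over all solutions instead.

\begin{lemma}\label{lem:count}
For all $k\ge1$ and $\eta>0$ there is $n_0(k,\eta,|I|)$ with the following property. Let Assumption~\ref{ass:block} hold with $n\ge n_0$ and with weights $\uw_i$ supported on a common set of at most $k$ real numbers. With probability at least $1-e^{-\eta^2n/2}$, for every solution $\pi$ of \eqref{eq:dp} the profile $x(t)=z(\{\pi>t\})$ satisfies
\begin{equation}\label{eq:mf}
\big|x_i(t)-\EE\,\Phi_i(x(t-\uw_i))\big|\le\eta
\qquad\text{for all }i\in I,\ t\ge0 .
\end{equation}
The expectation is over $\uw_i$ only.
\end{lemma}

\begin{proof}
\textbf{Labels.} Let $\Theta_r$ be the set of numbers $-(\omega_1+\dots+\omega_s)$, where $0\le s\le r$ and the $\omega$'s are possible weights. Then $0\in\Theta_r\subseteq\Theta_{r+1}$ and $|\Theta_r|\le(r+1)^k$. Choose $R$ so large that $J=(R+1)^k+1$ satisfies $|I|\ln J\le\eta^2R$.

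Suppose that \eqref{eq:mf} fails for some $\pi$ and some $t\ge0$. For $r\le R$, give node $v$ the label
\[
\ell_r(v)=\{\theta\in\Theta_r:\pi(v)>t+\theta\}.
\]
This is an initial segment of $\Theta_r$, so it has at most $J$ possible values. Let $H_r$ be the sum over the classes of the entropy of the empirical law of $\ell_r$. Since $0\le H_r\le|I|\ln J$, some $r<R$ satisfies $H_{r+1}-H_r\le\eta^2$.

For this $r$, put $\ell=\ell_{r+1}$ and $\Gamma=\{\theta\in\Theta_r:t+\theta<0\}$. Then $\Gamma$ is an initial segment that does not contain $0$. Define
\[
S_\theta=\{v:\theta\in\ell(v)\},
\qquad
\Lambda_v=\Gamma\cup\big\{\theta\in\Theta_r:g_v(1_{S_{\theta-\uw(v)}})=1\big\}.
\]
This makes sense because $\theta-\uw(v)\in\Theta_{r+1}$. Equation \eqref{eq:dp} gives
\begin{equation}\label{eq:cons}
\ell(v)\cap\Theta_r=\Lambda_v\qquad\text{for all }v\in\V.
\end{equation}

\textbf{Union bound.} Now fix a triple $(r,\Gamma,\ell)$ of this form before drawing the game. Let $\mu_i$ and $\mu_i'$ be the empirical laws of $\ell$ and of $\ell\cap\Theta_r$ on $\V_i$. The sets $\Lambda_v$ are independent. On $\V_i$ they have a common law $\sigma_i$, which depends on $\ell$ only through $(\mu_j)_j$. Call the triple \emph{bad} if $\sum_i(H(\mu_i)-H(\mu_i'))\le\eta^2$ and, for some $i$, the total variation distance between $\mu'_i$ and $\sigma_i$ exceeds $\eta$.

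The probability that a label contains $0$ is $z_i(S_0)$ under $\mu'_i$. By \eqref{eq:onestep}, it is $\EE\,\Phi_i(z(S_{-\uw_i}))$ under $\sigma_i$. Hence a failure of \eqref{eq:mf} produces a bad triple that satisfies \eqref{eq:cons}.

A fixed bad triple satisfies \eqref{eq:cons} with probability
\[
\exp\Big(-n\sum_i\big[H(\mu_i')+\mathrm{KL}(\mu_i'\|\sigma_i)\big]\Big)
\le\exp\Big(-n\sum_iH(\mu_i)-\eta^2n\Big),
\]
since one of the divergences is at least $2\eta^2$ by Pinsker's inequality. At most $\exp(n\sum_iH(\mu_i))$ labelings have given empirical laws. There are at most $RJ(n+1)^{J|I|}$ choices of $r$, $\Gamma$ and these laws. The failure probability is therefore at most $RJ(n+1)^{J|I|}e^{-\eta^2n}$, which proves the lemma.
\end{proof}

\subsection{The Area Inequality}\label{sub:area}

\begin{lemma}\label{lem:area}
Let $x:\mathbb R\to[0,1]^I$ be a nonincreasing right-continuous step function with finitely many jumps, equal to $\one$ near $-\infty$ and to $z$ near $+\infty$. Let $\delta',\eta\ge0$, and let $\uw_i$ be real random variables such that
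\begin{align}
\PP(\uw_i>r)+\PP(\uw_j>-r)&\ge1-\delta' &&\text{whenever }B_{ij}>0,\ r\in\mathbb R,\label{eq:bal}\\
x_j(t)&\ge\EE\,\Phi_j(x(t-\uw_j))-\eta &&\text{for all }j\in I,\ t\in\mathbb R.\label{eq:super}
\end{align}
Then $U(u)\le U(\Phi(z))+\delta'/2+\eta$ for all $u$ with $\Phi(z)\le u\le\one$.
\end{lemma}

\begin{proof}
Let $z'=\Phi(z)$, and let $z^*$ maximize $U$ on the box $[z',\one]$. For each $i$, either $z_i^*=1$ or $\partial_iU(z^*)\le0$. In both cases $f_i^{-1}(z_i^*)\ge(Bz^*)_i$.

Put $u(t)=\Phi(x(t))\wedge z^*$. This step function decreases from $z^*$ to $z'$. The number $f_i^{-1}(u_i(t))$ is the minimum of $(Bx(t))_i$ and $f_i^{-1}(z^*_i)$. Bounding the first by \eqref{eq:super} and the second by $(Bz^*)_i$, we obtain
\begin{equation}\label{eq:trunc}
f_i^{-1}(u_i(t))\ge\sum_jB_{ij}\,\EE\,u_j(t-\uw_j)-\eta .
\end{equation}
Write $u_i(t)=z_i'+\nu_i((t,\infty))$, where $\nu_i$ is an atomic measure of mass $\beta_i=z_i^*-z_i'$. We integrate \eqref{eq:trunc} against $\alpha_i\nu_i(dt)$ and sum over $i$.

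At a jump, $u_i(t)$ is the lower of its two one-sided limits. The left side is therefore a lower Riemann sum, and is at most $\sum_i\alpha_i\int_{z'_i}^{z^*_i}f_i^{-1}$. The right side is at least
\[
\langle\beta,Bz'\rangle+\sum_{i,j}\alpha_iB_{ij}\iint\PP(\uw_j>t-s)\,\nu_i(dt)\,\nu_j(ds)-\eta .
\]
Exchange $(i,t)$ with $(j,s)$ in the double sum and average the two expressions. By reversibility and \eqref{eq:bal}, the double sum is at least $\frac{1-\delta'}2\langle\beta,B\beta\rangle$. Since $\langle\beta,B\beta\rangle\le1$, we get
\[
U(z^*)-U(z')=\langle\beta,Bz'\rangle+\frac12\langle\beta,B\beta\rangle-\sum_i\alpha_i\int_{z'_i}^{z^*_i}f_i^{-1}\le\frac{\delta'}2+\eta .\qedhere
\]
\end{proof}

\subsection{Putting it Together}\label{sub:together}

\textbf{Rounding.} Let $\eta=\varepsilon/4$ and $m=\lceil4/\varepsilon\rceil$. For $v\in\V_i$ write $w(v)=\varphi_i(\xi_v)$, where $\varphi_i$ is the quantile function of $w_i$ and the $\xi_v$ are independent and uniform on $(0,1)$. Define
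\[
\uw(v)=\varphi_i\big(\max\{\lfloor m\xi_v\rfloor/m,\ e^{-n}\}\big).
\]
These weights take at most $m|I|$ values, and $\uw\le w$ except with probability $|I|ne^{-n}$. When $\xi_v>1/m$ we have $\uw(v)\ge\varphi_i(\xi_v-1/m)$. Hence $\PP(\uw_i>r)\ge\PP(w_i>r)-1/m$, and \eqref{eq:bal} holds with $\delta'=\delta+2/m$.

\medskip\noindent\textbf{Points above $z$.} Suppose that $\uw\le w$ and that the conclusion of Lemma~\ref{lem:count} holds for $\uw$. Apply Lemma~\ref{lem:pm} with $S=W$, and let $x$ be the profile of the resulting $\pi$. Then $x(t)=z$ for large $t$, so \eqref{eq:mf} gives $\|z-\Phi(z)\|_\infty\le\eta$. This proves (i).

For $t<0$ we have $x(t)=\one$, so \eqref{eq:super} holds for all real $t$. For $u\ge z$, Lemma~\ref{lem:area} and the Lipschitz bound give
\[
U(u)\le U(u\vee\Phi(z))+\eta\le U(\Phi(z))+\frac{\delta'}2+2\eta\le U(z)+\frac\delta2+\varepsilon .
\]

\medskip\noindent\textbf{Points below $z$.} Exchange the players and negate the weights. This preserves Assumption~\ref{ass:block} and $\delta$. It replaces $f_i(y)$ by $1-f_i(1-y)$, and hence $U(u)$ by $U(\one-u)-U(\one)$. By Fact~\ref{fact:det}, the set $S=\V\setminus W$ satisfies the hypotheses of Lemma~\ref{lem:pm} in the new game. The previous argument, applied to this set, proves (ii) for $u\le z$.

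\medskip\noindent\textbf{All points.} The entries of $B$ are nonnegative, so $U(u)+U(z)\le U(u\vee z)+U(u\wedge z)$ for every $u$. Applying (ii) to both terms on the right gives (iii). All failure probabilities above are exponentially small, uniformly in the laws of the weights. The last assertion of Theorem~\ref{th:main} follows from (iii) by compactness.\qed

\subsection{Alternating Games}\label{sub:alt}

Under Assumption~\ref{ass:alt} we have $\Phi(x)=(f_+(x_-),f_-(x_+))$, where
\[
f_+(y)=1-\EE(1-y)^{D_+},\qquad f_-(y)=\EE\,y^{D_-}.
\]
For use in the appendix we study a slightly larger family of maps. Extend $f_\pm$ by $0$ to negative arguments, keeping the notation $f_s^{-1}$ for the inverse on $[0,1]$. For $\tau\in[0,1]$ and $\gamma\in[-1,1-\tau]^2$, put
\begin{equation}\label{eq:family}
\Psi(x)=\gamma+\tau\Phi(x),\qquad
L(u)=\tau u_+u_-+\gamma_-u_++\gamma_+u_--\sum_{s=\pm}\int_0^{u_s}f_s^{-1}.
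\end{equation}
The map $\Psi$ is a monotone continuous map of $[-1,1]^2$ into itself. For $\gamma=0$ and $\tau=1$ we have $\Psi=\Phi$ and $L=2U$.

\begin{lemma}\label{lem:three}
The map $\Psi$ has at most three fixed points, and they are totally ordered. If there are three, $L\circ\Phi$ is strictly smaller at the middle one than at each of the others.
\end{lemma}

\begin{proof}
We may assume $\tau>0$. The fixed points are the points $(\gamma_++\tau f_+(y),\,y)$ with $\psi(y)=y$, where
\[
\psi(y)=\gamma_-+\tau f_-\big(\gamma_++\tau f_+(y)\big).
\]
They are therefore totally ordered.

Let $G(y)=\sum_kq_ky^k$ be the generating function of a log-concave law, and let $0<y<1$. Put $e_r=\sum_kq_ky^k\binom kr=y^rG^{(r)}(y)/r!$. Convolution preserves log-concavity, so the sequence $i\mapsto\sum_kq_ky^k\binom{k+i}3$ is log-concave. Its terms for $i=0,1,2$ are $e_3$, $e_3+e_2$ and $e_3+2e_2+e_1$. It follows that $e_1e_3\le e_2^2$. Equivalently, the Schwarzian derivative $\mathcal SG=G'''/G'-\frac32(G''/G')^2$ is nonpositive. Hence $\mathcal Sf_\pm\le0$ on $(0,1)$.

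There is $y_0\in[0,1]$ such that $\psi$ is constant on $[-1,y_0]$, while on $(y_0,1)$ the arguments of $f_+$ and $f_-$ both lie in $(0,1)$. On the latter interval $\psi$ is analytic and $\psi'>0$. Also $\psi'(y)\to0$ as $y\to1$, because $D_+\ge2$ and log-concave laws have finite mean. The identities
\[
\mathcal S(f\circ g)=(\mathcal Sf\circ g)\,(g')^2+\mathcal Sg,
\qquad
\big((\psi')^{-1/2}\big)''=-\tfrac12(\psi')^{-1/2}\,\mathcal S\psi
\]
show that $(\psi')^{-1/2}$ is convex there. So $\{\psi'>1\}$ is an interval, and $\psi'=1$ at two points at most. Thus $\psi(y)-y$ is strictly decreasing, strictly increasing and strictly decreasing on three consecutive, possibly trivial, intervals. It has at most three zeros. If $y_1<y_2<y_3$ are zeros, it is negative on $(y_1,y_2)$ and positive on $(y_2,y_3)$.

For $y\in[y_1,y_3]$ let $u(y)=(f_+(y),(y-\gamma_-)/\tau)$. At the three zeros this is the image under $\Phi$ of the corresponding fixed point. We have $yf_+(y)-\int_0^{f_+(y)}f_+^{-1}=\int_0^yf_+$, and so
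\[
\tau\,\frac{d}{dy}L(u(y))=\gamma_++\tau f_+(y)-f_-^{-1}\Big(\frac{y-\gamma_-}{\tau}\Big).
\]
On $(y_1,y_3)$ this has the sign of $\psi(y)-y$, which proves the lemma.
\end{proof}

\begin{lemma}\label{lem:small}
Let $\EE D_\pm\le K$. With probability $1-O_K(1/n)$, every stable set $S$ with $z(S)\le\frac12e^{-K}\one$ is empty, and every stable set $S$ with $z(S)\ge(1-\frac12e^{-K})\one$ equals $\V$.
\end{lemma}

\begin{proof}
A nonempty stable set has $k\ge1$ nodes in $\V_+$ and $l\ge1$ nodes in $\V_-$. We have $f_+(y)\le Ky$ and $f_-(y)\le y^2$. By \eqref{eq:onestep}, the expected number of such sets is
\[
\PP\big(\mathrm{Bin}(n,f_+(l/n))=k\big)\,\PP\big(\mathrm{Bin}(n,f_-(k/n))=l\big)
\le2^{-k}e^{Kl}\,\frac{(k^2/n)^l}{l!}.
\]
For $k\le\frac12e^{-K}n$, the sum over $l\ge1$ is at most
\[
2^{-k}\big(\exp(e^Kk^2/n)-1\big)\le\frac{e^Kk^2}{n}\Big(\frac{\sqrt e}2\Big)^k .
\]
Summing over $k$ proves the first claim. Exchanging the players gives the second.
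\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:alt}]
The points $0$ and $\one$ are fixed by $\Phi$, with $U(0)=0$ and
\[
2U(\one)=\int_0^1f_++\int_0^1f_--1=\Delta .
\]
By Lemma~\ref{lem:three} there is at most one other fixed point, and its potential is less than both $U(0)$ and $U(\one)$. Apply Theorem~\ref{th:main} with a small fixed $\varepsilon$. By (i) and compactness, $z$ is as close as we wish to one of these points.

In case (a), suppose that $\Delta>0$. By (ii) we have $2U(z)\ge\Delta-\delta-2\varepsilon$, which is bounded away from $0$ for large $n$. So $z$ is close to $\one$. If $\Delta<0$, (ii) with $u=0$ shows in the same way that $z$ is close to $0$. In case (b), (iii) excludes the middle fixed point. In each case Lemma~\ref{lem:small}, applied to the stable set $W$, completes the proof.
\end{proof}

\section{Numerical Examples}

The following values are exact and involve no simulation. By Theorem~\ref{th:alt}, the stated player wins from every node with probability tending to $1$. This holds for uniform priorities on $\{1,\dots,c\}$ with $c>1/|\Delta|$, and for every symmetric atomless law of the weights.

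\begin{center}
\begin{tabular}{c|c|c|c|c}
$D_+$ & $D_-$ & $\EE D_-$ & $\Delta$ & winner\\ \hline
$3$ & $2$ & $2$ & $1/12$ & $+$\\
$3$ & uniform on $\{2,3,4\}$ & $3$ & $1/90$ & $+$\\
$4$ & uniform on $\{2,\dots,7\}$ & $4.5$ & $1/336$ & $+$\\
$4$ & uniform on $\{2,\dots,8\}$ & $5$ & $-179/17640$ & $-$
\end{tabular}
\end{center}

In the third row the winner has fewer moves on average than the loser. For a continuous family, take $D_+=3$ and $D_-=2+\mathrm{Bin}(2,q)$. Then $\Delta=1/12-q/6+q^2/30$. In the balanced case the whole graph changes hands at $q=(5-\sqrt{15})/2\approx0.5635$.

\section{Conclusion}

In a reversible block model with balanced priorities or weights, the density of the winning region is selected by a potential. For alternating games with log-concave degrees at least $2$, this gives an explicit first order threshold, and for uniform priorities we have bounded its width. The behavior inside the critical window remains open. So does the selection principle for models that are not reversible, or whose imbalance is large.

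\section{Appendix}

\subsection{Proof of Theorem~\ref{th:window}}

To \emph{freeze} a node for player $s$ is to declare that any play reaching it ends with a win for $s$. Nodes that are not frozen are \emph{active}. We freeze nodes from the top priority downwards, in the order of Zielonka's recursion \cite{Zie}, and show that the advantage of the winner in potential survives this process.

Assume that $\Delta>0$. Since $\Delta\le1/3$, taking $C$ large makes $1/c+\sqrt{\ln n/n}$ as small as we wish. Put $\eta=5\sqrt{\ln n/n}$.

\medskip\noindent\textbf{Step 1: regular priorities.} Split $\V$ into four groups according to owner and parity, and let $h=\lceil n/c+2\sqrt{n\ln n}\rceil$. For each $t$, count the nodes of each group with priority at most $t$. The four expectations differ by at most $n/c$. By the Dvoretzky--Kiefer--Wolfowitz inequality, with probability at least $1-8n^{-2}$ the four counts differ by at most $h$ for every $t$. We condition on priorities with this property, which leaves the law of the graph unchanged. Nothing else about the priorities is used. The case $\Delta<0$ therefore follows by exchanging the players and adding $1$ to all priorities.

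Sort each group by increasing priority, and let $N=2\lfloor n/2\rfloor-4h$. In each class, for $1\le i\le N/2$, give the new priority $2i$ to the $i$-th even node and the new priority $2i-1$ to the $(i+h)$-th odd node. Freeze all other nodes for $-$. Call the resulting game $\mathcal H_N$.

By the choice of $h$, if an odd node has a larger new priority than an even node, it also has a larger old priority. So every play won by $+$ in $\mathcal H_N$ is won by $+$ in the original game. Put
\[
\rho=\eta+1-N/n=O\big(1/c+\sqrt{\ln n/n}\big).
\]
We choose $C$ so large that $3\rho\le\Delta$ and $(2K+1)^2\rho\le\frac12e^{-K}$.

\medskip\noindent\textbf{Step 2: a deterministic descent.} Write $Q(u)=u_+u_-$. The maps \eqref{eq:family} have the following property.
\begin{quote}
(M) If $\Psi(x)\ge x$ or $\Psi(x)\le x$, the iterates of $x$ converge monotonically to a fixed point, and $L\circ\Phi$ does not decrease along them.
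\end{quote}
Indeed, with $x'=\Psi(x)$, $u=\Phi(x)$ and $u'=\Phi(x')$,
\[
L(u')-L(u)=\tau Q(u'-u)+\sum_{s=\pm}\int_{u_s}^{u'_s}\big(x'_{-s}-f_s^{-1}(r)\big)\,dr .
\]
The first term is nonnegative because $u$ and $u'$ are comparable. The integrals are nonnegative because $u_s'=f_s(x'_{-s})$.

For $j=N,\dots,0$, let $\Psi_j$ and $L_j$ be given by \eqref{eq:family} with $\tau=j/n$ and $\gamma=\gamma_j$. Let $\ux_j$ and $\ox_j$ be the least and greatest fixed points of $\Psi_j$. The vectors $\gamma_j$ are defined by
\[
\gamma_N=-\eta\one,\qquad
\gamma_{j-1}=\gamma_j+\frac{\lambda_j}n,\qquad
\lambda_j=\begin{cases}\Phi(\ox_j)&j\text{ odd},\\ \Phi(\ux_j)&j\text{ even}.\end{cases}
\]
Since $0\le\lambda_j\le\one$, we have $\gamma_j\in[-1,1-j/n]^2$. By Tarski's theorem, $\Psi_j(x)\le x$ implies $x\ge\ux_j$, and $\Psi_j(x)\ge x$ implies $x\le\ox_j$. With $F_j=L_j\circ\Phi$, direct computation gives
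\begin{equation}\label{eq:step}
\Psi_{j-1}(x)=\Psi_j(x)+\frac{\lambda_j-\Phi(x)}n,\qquad
F_{j-1}(x)=F_j(x)+\frac{Q(\lambda_j)-Q(\Phi(x)-\lambda_j)}n .
\end{equation}
Define
\[
A_j=F_j(\ox_j)-F_j(\ux_j),\qquad Q_j=Q\big(\Phi(\ox_j)-\Phi(\ux_j)\big)\in[0,1].
\]
We have $\ux_N=-\eta\one$ and $F_N(\ux_N)=0$. Applying (M) to $x=\one$ gives $A_N\ge L_N(\one)\ge\Delta-2\rho>1/n$. Let $j_0$ be the largest $j$ with $\ux_j=\ox_j$. It exists because $\Psi_0$ is constant. Consider $j>j_0$.

\emph{Odd $j$.} By \eqref{eq:step}, $\ox_j$ is fixed by $\Psi_{j-1}$, so $\ux_{j-1}\le\ox_j\le\ox_{j-1}$. Then \eqref{eq:step} gives $\Psi_j(\ox_{j-1})\ge\ox_{j-1}$, whence $\ox_{j-1}=\ox_j$. It also gives $\Psi_j(\ux_{j-1})\le\ux_{j-1}$. If $j-1>j_0$, the $\Psi_j$-iterates of $\ux_{j-1}$ decrease to a fixed point other than $\ox_j$. By (M) and Lemma~\ref{lem:three}, $F_j(\ux_{j-1})\le F_j(\ux_j)$. With \eqref{eq:step} this yields
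\begin{equation}\label{eq:odd}
A_{j-1}\ge A_j+Q_{j-1}/n\qquad(j\text{ odd},\ j-1>j_0).
\end{equation}

\emph{Even $j$.} Symmetrically, $\ux_{j-1}=\ux_j$ and $\Psi_j(\ox_{j-1})\ge\ox_{j-1}$, so $\ox_{j-1}\le\ox_j$. Also $\Psi_{j-1}(\ox_j)\le\ox_j$. Hence the $\Psi_{j-1}$-iterates of $\ox_j$ decrease to $\ox_{j-1}$. By (M) and \eqref{eq:step},
\begin{equation}\label{eq:even}
A_{j-1}\ge F_{j-1}(\ox_j)-F_{j-1}(\ux_j)=A_j-Q_j/n\qquad(j\text{ even}).
\end{equation}

The first step, at the even index $N$, loses at most $1/n$. Each later loss in \eqref{eq:even} is cancelled by the gain in \eqref{eq:odd} just before it. Therefore $A_{j-1}>0$ for every even $j>j_0$. For such $j$, \eqref{eq:step} gives
\[
F_j(\ox_{j-1})-F_j(\ux_j)=A_{j-1}+Q_{j-1}/n>0 .
\]
By (M) and Lemma~\ref{lem:three}, the $\Psi_j$-iterates of $\ox_{j-1}$ must then increase to $\ox_j$. For odd $j$ we have $\ox_{j-1}=\ox_j$. Thus, for all $j>j_0$,
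\begin{equation}\label{eq:lift}
x\ge\ox_{j-1}\ \text{ and }\ x\ge\Psi_j(x)\quad\Longrightarrow\quad x\ge\ox_j .
\end{equation}

\medskip\noindent\textbf{Step 3: concentration.} Obtain the game $\mathcal H_j$ from $\mathcal H_N$ by freezing all nodes of new priority $l>j$. The node of class $s$ and priority $l$ is frozen for $+$ with probability $\lambda_{l,s}$ and for $-$ otherwise. These coins are independent of each other and of the graph. A \emph{variant} of $\mathcal H_j$ is one of the at most nine games in which each node of priority $j$ is either left active or frozen for a prescribed player.

We claim that, with probability $1-O(n^{-6})$, the density $X$ of the set won by $+$ in each variant satisfies
\begin{equation}\label{eq:conc}
X\ge\Psi_j(X),\qquad\text{and hence}\qquad X\ge\ux_j .
\end{equation}
Suppose that class $s$ has $k_s$ nodes frozen for $+$ and $m_s\ge j-1$ active nodes. By Hoeffding's inequality, $k_s\ge n(\gamma_{j,s}+\eta)-2\sqrt{n\ln n}$ except with probability $n^{-8}$. Condition on the coins. Consider the sets $S$ of a given density $x$ that agree with the frozen nodes and satisfy $1_S(v)=g_v(1_S)$ at every active node. Their expected number is
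\[
\prod_{s=\pm}\PP\big(\mathrm{Bin}(m_s,\Phi_s(x))=nx_s-k_s\big).
\]
This is at most $n^{-8}$ if $nx_s-k_s<m_s\Phi_s(x)-2\sqrt{n\ln n}$ for some $s$. There are $(n+1)^2$ possible densities, the set won by $+$ is one of these sets $S$, and $n\eta\ge4\sqrt{n\ln n}+1$. This proves \eqref{eq:conc}.

\medskip\noindent\textbf{Step 4: unfreezing.} Let $v$ have the largest priority among the active nodes of a game. Let $W^+\supseteq W^-$ be the sets won by $+$ when $v$ is frozen for $+$ and for $-$, respectively. With $v$ active, the set won by $+$ is $W^+$ if $+$ wins from $v$, and $W^-$ otherwise.

Let $W^*=W^+$ if the priority of $v$ is odd, and $W^*=W^-$ if it is even. Then $+$ wins from $v$ if and only if $g_v(1_{W^*})=1$. To see this in the odd case, suppose that $g_v(1_{W^+})=1$. Player $+$ keeps the token in $W^+$ at $v$, and follows a winning strategy of the frozen game between visits to $v$. This wins whether $v$ is visited finitely or infinitely often. The converse holds because the set won by $+$ is contained in $W^+$. The even case is symmetric.

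Let $X^\pm$ and $X^*$ be the densities of $W^\pm$ and $W^*$, and let $v\in\V_s$. These densities are independent of the edges leaving $v$. Suppose that $v$ was frozen by an independent coin of bias $\lambda$, and we make it active. By \eqref{eq:onestep}, the probability that the density won by $+$ is at least $x$ changes by exactly
\begin{equation}\label{eq:swap}
\EE\Big[1\{X^+\ge x,\ X^-\not\ge x\}\,\big(\Phi_s(X^*)-\lambda\big)\Big].
\end{equation}

Let $X_j$ be the density won by $+$ in $\mathcal H_j$. We pass from $\mathcal H_{j-1}$ to $\mathcal H_j$ by activating the two nodes of priority $j$ in turn, and apply \eqref{eq:swap} with $x=\ox_{j-1}$ and $\lambda=\lambda_{j,s}$. If $j$ is odd, then $X^*=X^+\ge\ox_j$ on the event in \eqref{eq:swap}, so the change is nonnegative. If $j$ is even, then $X^*\ge\ux_j$ with probability $1-O(n^{-6})$ by \eqref{eq:conc}, so the change is at least $-O(n^{-6})$. Combining this with \eqref{eq:lift} and \eqref{eq:conc} gives
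\[
\PP(X_j\ge\ox_j)\ge\PP(X_{j-1}\ge\ox_{j-1})-O(n^{-6})\qquad(j_0<j\le N).
\]
At $j_0$ we have $\ux_{j_0}=\ox_{j_0}$, so \eqref{eq:conc} starts the induction. Hence $X_N\ge\ox_N$ with probability $1-O(n^{-5})$.

\medskip\noindent\textbf{Step 5: conclusion.} We have $\Psi_N\ge\Phi-\rho\one$. On $[0,1]$ we also have $f_+(y)\ge1-(1-y)^2$ and $f_-(y)\ge1-K(1-y)$. It follows that $x=(1-2\rho,\ 1-(2K+1)\rho)$ satisfies $\Psi_N(x)\ge x$. On the event $X_N\ge\ox_N$ we therefore have
\[
z(W)\ge X_N\ge\ox_N\ge x\ge\big(1-\tfrac12e^{-K}\big)\one .
\]
By Lemma~\ref{lem:small}, $W=\V$ with probability $1-O_K(1/n)$.\qed

\subsection{Proof of Proposition~\ref{prop:algo}}

The first assertion follows from Theorem~\ref{th:alt}(a) and the law of large numbers. For the second, let $\Delta>0$, the other case being symmetric. Fix an integer $m>3/\Delta$. If $c>m$, put $b=\lceil c/m\rceil$ and replace each priority $p$ by $2\lceil p/b\rceil-1$ if $p$ is odd, and by $2\lceil p/b\rceil$ if $p$ is even. Every play won by $+$ with the new priorities is won with the old ones. The new imbalance is at most $(b+1)/c\le3/m<\Delta$. If $c\le m$, change nothing.

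In either case at most $2m$ priorities remain, and by Theorem~\ref{th:alt}(a) player $+$ still wins from every node with probability $1-O(1/n)$. For a bounded number of priorities, the algorithm of \cite{JL} computes a winning strategy in time $|\V||\E|(\ln n)^{O(1)}$.\qed

\subsection{Proof of Proposition~\ref{prop:bias}}

With a single class, $U'(x)$ has the sign of $f(x)-x$. On $(0,1)$,
\[
\frac{f(x)-x}{x(1-x)}=q\sum_{k=0}^{d-2}(1-x)^k-(1-q)\sum_{k=0}^{d-2}x^k .
\]
For $d=2$ this is the nonzero constant $2q-1$. For $d\ge3$ it decreases strictly from $qd-1$ to $1-(1-q)d$. So $f$ has at most three fixed points, and the stated limit is the unique maximizer of $U$. Take $\delta_0$ smaller than the gap in potential between this point and the other fixed points, and apply Theorem~\ref{th:main}(i) and (iii).\qed

\subsection{Proof of Proposition~\ref{prop:d2}}

Here $\alpha=(1/2,1/2)$, $f_+(y)=2y-y^2$ and $f_-(y)=y^2$. The potential at parameter $\theta$ is
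\[
U_\theta(u)=U_{1/2}(u)+\frac{2\theta-1}8(u_+-u_-)^2 .
\]
Let $m=(u_++u_-)/2$. Young's inequality gives $\int_0^{u_s}f_s^{-1}\ge mu_s-\int_0^mf_s$, with equality only when $u_s=f_s(m)$. Since $f_+(y)+f_-(y)=2y$, it follows that $U_{1/2}\le0$, with equality exactly on the curve $u=(2m-m^2,m^2)$, $0\le m\le1$.

If $\theta<1/2$, the maximizers of $U_\theta$ are the points of this curve with $u_+=u_-$, namely $0$ and $\one$.

If $\theta>1/2$, then $\max U_\theta>0$, so every maximizer $u$ has $u_+\ne u_-$. It is a fixed point of $\Phi$. Put $y=Bu$, so that $y_++y_-=2m$ and $y_+-y_-=(2\theta-1)(u_+-u_-)\ne0$. Adding the two fixed point equations gives $(y_+-y_-)(1-2m)=0$, so $m=1/2$.

Theorem~\ref{th:main} now gives both assertions.\qed

\end{document}
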